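# Sequential minimax points on closed manifolds: when a choice of metric makes gradient descent ascent converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Local minimax points of a nonconvex-nonconcave problem need not exist, and Riemannian gradient descent ascent (RGDA) need not converge. This work determines how far the choice of metric can repair these failures when both players move on closed connected manifolds. We show that a critical point is strictly stable for some product metric exactly when it is a *strict sequential minimax point*, that is, a strict local solution of a game in which the players fix their coordinates one at a time, in a suitable chart and order. A generic payoff has such a point if and only if the two manifolds have different dimensions. If the dimensions are different and both at least two, then for a generic payoff there is a metric under which RGDA converges from almost every initial point. This holds in continuous time, with small constant stepsizes, and with bounded stochastic gradients and decreasing stepsizes. The metric in this last result keeps the two factors orthogonal, but it depends on the payoff, and each of its blocks may depend on both players' positions. We prove that it exists and do not compute it efficiently.

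## 1 Introduction

Min-max problems with unit-norm or orthonormality constraints arise in robust estimation, optimal transport and generative modeling. We consider
$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y} f(x,y)$$
for a smooth payoff $f$ on closed connected manifolds of dimensions $n$ and $m$. Every geodesically convex function on such a manifold is constant, so the theory of geodesic convex-concave problems (Zhang et al., 2023) does not apply.

Han et al. (2023) asked how local optimality should be defined for nonconvex-nonconcave problems on manifolds, and which algorithms reach it. They extended the local minimax points of Jin et al. (2020) and proved local convergence to strict ones for timescale-separated RGDA and for second-order methods. Three difficulties remain. The target may not exist. RGDA can have stable points that are neither Nash nor minimax points (Han et al., 2023, Proposition 11). Finally, a local analysis does not exclude cycling from most initial points.

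The Riemannian formulation has a degree of freedom that is usually fixed in advance, namely the metric. This suggests the following question:

*is there a notion of local optimality that a generic problem admits, and can the metric be chosen so that RGDA converges to it from almost every initial point?*

The answer depends on whether $n=m$. Our contributions are the following.

- We introduce strict sequential minimax points and give an explicit test for them (Proposition 2). They are exactly the points that are strictly stable under RGDA for some product metric (Theorem 2).

- For $n\ne m$, a generic payoff has such a point, with value between the maximin and minimax values of the game (Theorem 1). For $n=m$, an open set of payoffs has none (Proposition 4).

- For $n\neq m$ and $n,m\ge2$, a generic payoff admits a metric with orthogonal factors under which RGDA converges from almost every initial point (Theorem 3 and Corollary 1). The set of attractors can be any nonempty set of strict sequential minimax points that contains all strict local Nash saddle points.

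- Under the same metric, the mean distance to the attractors decays exponentially, and stochastic RGDA converges almost surely from almost every initial point (Theorems 3 and 4).

The metric in the last two items is adapted to the payoff and is in general not a product metric.

## 2 Related works

In the **Euclidean space**, Jin et al. (2020) and Fiez & Ratliff (2021) relate strict local minimax points to stability under timescale separation. Hsieh et al. (2021) exhibit spurious attractors of standard algorithms, and Mourrat (2026) shows that the descent ascent flow can cycle under two-sided Polyak–Łojasiewicz conditions. Letcher (2021) proves an impossibility result using a zero-sum game, with one variable per player, whose only critical point is locally worst for both players. Our results show that on closed manifolds this kind of obstruction generically requires equal dimensions.

Daskalakis et al. (2023) give a convergent second-order method on the cube that treats coordinates one at a time. Hu & Simchi-Levi (2026) obtain almost sure global convergence using gradient and comparison oracles, assuming nondegenerate stationary points and the existence of a calm local minimax point. Both methods differ from descent ascent, and neither needs a metric adapted to the payoff. Finding stationary points under box constraints takes exponentially many queries in the worst case (Bernasconi et al., 2026).

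On **Riemannian manifolds**, the closest work is Han et al. (2023). Dixit et al. (2026) study convergence to basin saddle points under local growth conditions. Both works keep the metric fixed.

In **game dynamics**, the fixed point index restricts which equilibria can be stable under payoff-improving dynamics (Demichelis & Germano, 2000). In our setting, that restriction determines only the parity of the Morse index. Theorem 2 gives a necessary and sufficient condition.

We use several **existing techniques**. Stabilization of a matrix by a positive diagonal scaling is due to Fisher & Fuller (1958); see also Ballantine (1970). The homological argument in Theorem 1 is classical and underlies the minimax selectors of symplectic topology (Viterbo, 1992). Rantzer (2001) introduced positive divergence as a certificate of almost global convergence, and Prajna et al. (2004) used its convexity for control design. The new ingredients are the elimination argument behind Proposition 2 and the construction of such a certificate among descent ascent fields.

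## 3 Preliminaries and notations

Throughout, $\mathcal M_x$ and $\mathcal M_y$ are smooth, compact, connected and without boundary, with dimensions $n,m\ge1$. We write $\mathcal M=\mathcal M_x\times\mathcal M_y$, $N=n+m$ and $z=(x,y)$. A *product chart* is the product of a chart on each factor. A property is *generic* if it holds on a residual subset of $C^\infty(\mathcal M)$.

The partial differentials of $f$ are $d_xf$ and $d_yf$. In a product chart, its matrix of second derivatives is
$$H=\begin{pmatrix}A&B\\B^\top&C\end{pmatrix}.$$
The cross-derivative $B(z)$ is a chart-independent bilinear form on $T_x\mathcal M_x\times T_y\mathcal M_y$ at every point. At a critical point, all of $H$ is chart-independent, and the *index* is the number of its negative eigenvalues. The payoff is *Morse* if $H$ is nonsingular at every critical point.

A critical point is a *strict local Nash saddle point* if $A\succ0$ and $C\prec0$. It is a *strict local minimax point* if $C\prec0$ and $A-BC^{-1}B^\top\succ0$. Strict local maximin points are defined symmetrically.

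A *split metric* is a smooth Riemannian metric on $\mathcal M$ in which the two factors are orthogonal. Its inverse has positive definite blocks $P(z)$ and $Q(z)$. It is a *product metric* if $P$ depends only on $x$ and $Q$ only on $y$. The RGDA field of a split metric is
$$V=(-\mathrm{grad}_xf,\ \mathrm{grad}_yf)=(-P\,d_xf,\ Q\,d_yf).\tag{1}$$
Thus each player moves in a direction that improves its own payoff. A timescale ratio can be absorbed into $P$. We study
$$\text{flow: }\ \dot z=V(z),\qquad\qquad \text{iteration: }\ z_{k+1}=\mathrm{Retr}_{z_k}(\eta V(z_k)),$$
where $\mathrm{Retr}$ is a fixed smooth retraction, such as an exponential map.

The equilibria of the flow are the critical points of $f$. The Jacobian at an equilibrium is
$$J=\begin{pmatrix}-P&0\\0&Q\end{pmatrix}H.\tag{2}$$
The equilibrium is *strictly stable* if all eigenvalues of $J$ have negative real parts.

**Other notations.** We fix a background metric on $\mathcal M$, with distance $\mathrm{dist}$ and normalized volume $\mu$. Divergences and Jacobian determinants are taken with respect to $\mu$. A vector field $W$ has components $W_x$ and $W_y$ along the two factors.

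## 4 Sequential minimax points

At a local minimax point, the minimizer commits to all of its coordinates before the maximizer moves. We allow the commitments to be interleaved.

**Definition 1** (Strict sequential minimax point)**.** A critical point $z$ is a *strict sequential minimax point* if $T_z\mathcal M$ has an ordered basis $e_1,\dots,e_N$, each vector tangent to one factor, with the following property. If $D_k$ is the $k$-th leading principal minor of $H$ in this basis and $D_0=1$, then all $D_k$ are nonzero and
$$\frac{D_k}{D_{k-1}}>0\ \text{ when } e_k\in T_x\mathcal M_x,\qquad \frac{D_k}{D_{k-1}}<0\ \text{ when } e_k\in T_y\mathcal M_y.$$

We call these ratios the *pivots*. Listing all $y$-directions first gives the strict local minimax points, and listing all $x$-directions first gives the strict local maximin points. In general, the definition describes local backward induction.

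**Proposition 1** (Backward induction)**.** *Let $t_1,\dots,t_N$ be product coordinates centered at a strict sequential minimax point, with coordinate vectors $e_1,\dots,e_N$ there. Starting from $f_0=f$, there are smooth functions $\sigma_k$ and $f_k$ near the origin, with $\sigma_k(0)=0$ and*
$$f_k(t_{k+1},\dots,t_N)=f_{k-1}\big(\sigma_k(t_{k+1},\dots,t_N),t_{k+1},\dots,t_N\big).$$
*Here $\sigma_k$ is a strict local minimizer of $f_{k-1}$ in $t_k$ if $t_k$ belongs to the minimizer, and a strict local maximizer otherwise.*

So $t_N$ is played first and $t_1$ last, and each move is locally optimal given the responses that follow it. Although Definition 1 quantifies over bases and orders, it has a simple test.

**Proposition 2** (Index test)**.** *A critical point is a strict sequential minimax point if and only if $H$ is nonsingular with index $m$ and one of the following holds.*

*(1) $A\succ0$ and $C\prec0$.*

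*(2) $B\neq0$, and $A$ has a positive eigenvalue or $C$ has a negative eigenvalue.*

**Remark 1.** Any nonzero coupling suffices in case (2), whatever its size or rank. For example, let $f=\frac12(-x^2-y_1^2+y_2^2+xy_1)$ near the origin. The origin is neither a local minimax nor a local maximin point. In the basis $\partial_{y_1}+0.9\,\partial_{y_2},\ \partial_x,\ \partial_{y_2}$, however, the pivots have signs $-,+,-$. The origin therefore locally solves a max-min-max game.

The test reduces existence to Morse theory.

**Theorem 1** (Local minimax theorem)**.** *Let $n\ne m$, and let $f$ be Morse with $B\neq0$ at every critical point. Then the strict sequential minimax points are exactly the critical points of index $m$. There are at least $\dim H_m(\mathcal M;\mathbb Z_2)\ge1$ of them, and one of them, $z^*$, satisfies*
$$\max_y\min_x f(x,y)\ \le\ f(z^*)\ \le\ \min_x\max_y f(x,y).$$

The hypotheses on $f$ hold on an open dense set. Remark 1 shows that the sequential notion is considerably weaker than local minimaxity. The next result shows that generic existence is lost if we exclude any open set of the Hessians that it allows.

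**Proposition 3** (Sharpness)**.** *Let $\mathcal O$ be a nonempty open set of nonsingular symmetric $N\times N$ matrices of index $m$. There is a nonempty $C^2$-open set of Morse payoffs for which the Hessian at every critical point of index $m$ belongs to $\mathcal O$ in some product chart.*

For instance, let $\mathcal O$ consist of the matrices of index $m$ for which $A$ has a negative eigenvalue and $C$ has a positive one. This gives, on every $\mathcal M$, an open set of payoffs with no strict local minimax or maximin point.

## 5 Stability under a choice of metric

The next theorem identifies all the points at which RGDA can be strictly stable. In particular, the additional stable points in Han et al. (2023, Proposition 11) are local solutions for some order of play.

**Theorem 2** (Stabilizable points)**.** *For a critical point $z$, the following are equivalent.*

*(1) $z$ is strictly stable for some product metric.*

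*(2) $z$ is strictly stable for some split metric.*

*(3) $z$ is a strict sequential minimax point.*

*A strict local Nash saddle point is strictly stable for every split metric. If $A$ has a negative eigenvalue or $C$ has a positive eigenvalue, then $\operatorname{tr}J>0$ for some product metric.*

Under the hypotheses of Theorem 1, some product metric therefore gives RGDA an attracting equilibrium. The condition $n\ne m$ is necessary.

**Proposition 4** (Equal dimensions)**.** *If $n=m$, there is a nonempty $C^2$-open set of payoffs with no strict sequential minimax point. For each of these payoffs and every split metric, the flow converges only from a set of initial points of measure zero.*

## 6 Almost global convergence

### 6.1 Deterministic dynamics

Call $z$ *regular* if $d_xf(z)\neq0$, $d_yf(z)\neq0$, and $B(z)$ does not vanish identically on $\ker d_xf(z)\times\ker d_yf(z)$. The regular points form an open set $\mathcal R$.

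**Assumption 1.**

(a) The payoff is Morse, and $A$ and $C$ are nonsingular at every critical point.

(b) $B(z)\ne0$ for all $z\in\mathcal M$.

(c) The set $\mathcal M\setminus\mathcal R$ lies in a finite union of submanifolds of codimension at least two.

**Proposition 5** (Genericity)**.** *If $n,m\ge2$ and $n+m\ge5$, Assumption 1 holds for a generic payoff.*

**Theorem 3** (Almost global convergence)**.** *Suppose Assumption 1 holds. Let $Z$ be a nonempty set of strict sequential minimax points that contains every strict local Nash saddle point. There are a split metric and constants $c,K,\eta_0>0$ with the following properties.*

*(1) The strictly stable equilibria are exactly the points of $Z$.*

*(2) For almost every initial point $z_0$, the flow converges to a point of $Z$. Moreover, for all $t\geq0$,*
$$\int_{\mathcal M}\mathrm{dist}(z(t),Z)\,d\mu(z_0)\le Ke^{-ct}.$$

*(3) For $0<\eta\le\eta_0$, statement (2) holds for the iteration, with $t=k\eta$.*

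*(4) For every smooth payoff sufficiently $C^2$-close to $f$, the flow under the same metric converges to a strictly stable equilibrium from almost every initial point.*

By Theorem 2, no other set $Z$ can satisfy (1) and (2). Combining the results gives a dichotomy.

**Corollary 1.** *Let $n,m\ge2$. Consider the smooth payoffs for which some split metric makes the flow converge from almost every initial point. They contain an open dense set if $n\ne m$. They are not dense if $n=m$.*

**Remark 2.** Under Assumption 1, we may select the strongest kind of solution that the payoff has. If strict local Nash saddle points exist, $Z$ can consist of those alone. Otherwise $Z$ can be a single point, such as a strict local minimax point if there is one, or the point $z^*$ of Theorem 1 if $n\neq m$.

**Remark 3.** The proof constructs a field of the form (1) that expands volume everywhere outside small traps around $Z$. Since (1) is linear in $(P,Q)$, we can add fields that each carry mass from one small region to a trap. Suitable paths exist because motions along the players' level sets do not commute at regular points. Once the traps and their Lyapunov functions are fixed, the conditions on $(P,Q)$ form an infinite-dimensional convex feasibility problem.

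### 6.2 Stochastic gradients

Volume expansion also controls stochastic RGDA, with no lower bound on the noise.

**Theorem 4** (Stochastic convergence)**.** *Take $f$, $Z$ and the metric constructed for Theorem 3. Let $F_0,F_1,\dots$ be independent, identically distributed payoffs with mean $f$, uniformly bounded in $C^2$. Let $V_k$ be the field (1) of $F_k$. There is $\bar\eta>0$ such that the following holds for all deterministic stepsizes $\eta_k\in(0,\bar\eta]$ with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. For almost every $z_0$, the iterates*
$$z_{k+1}=\mathrm{Retr}_{z_k}(\eta_kV_k(z_k))$$
*converge almost surely to a point of $Z$.*

## 7 Concluding remarks

Strict sequential minimax points are exactly the equilibria that a product metric can make strictly stable. On closed manifolds they exist generically precisely when the dimensions differ. If both dimensions are also at least two, a split metric generically makes them attract almost every trajectory.

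We have not proved almost global convergence for product metrics, or when one player is one-dimensional. The constants in Theorem 3 depend on the payoff, and we give no bound on the conditioning of the metric or on the cost of finding it. Identifying classes of payoffs for which this cost is moderate is a natural next question.

## References

C. S. Ballantine. Stabilization by a diagonal matrix. *Proceedings of the AMS*, 25, 1970.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

C. Daskalakis, N. Golowich, S. Skoulakis, and M. Zampetakis. STay-ON-the-Ridge: Guaranteed convergence to local minimax equilibrium in nonconvex-nonconcave games. *COLT*, 2023.

S. Demichelis and F. Germano. On the indices of zeros of Nash fields. *Journal of Economic Theory*, 94, 2000.

R. Dixit, P. Upadrashta, and A. Cloninger. Riemannian ascent–descent for nonconvex nonconcave minimax landscapes. arXiv:2609.14141, 2026.

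T. Fiez and L. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021.

M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54, 1958.

A. Han, B. Mishra, P. Jawanpuria, and J. Gao. Nonconvex-nonconcave min-max optimization on Riemannian manifolds. *TMLR*, 2023.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. *ICML*, 2021.

H. Hu and D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

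A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.

J. Milnor. *Morse Theory*. Princeton University Press, 1963.

R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS, 2002.

J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

S. Prajna, P. A. Parrilo, and A. Rantzer. Nonlinear control synthesis by convex optimization. *IEEE Transactions on Automatic Control*, 49, 2004.

A. Rantzer. A dual to Lyapunov's stability theorem. *Systems & Control Letters*, 42, 2001.

M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

C. Viterbo. Symplectic topology as the geometry of generating functions. *Mathematische Annalen*, 292, 1992.

P. Zhang, J. Zhang, and S. Sra. Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. *SIAM Journal on Optimization*, 33, 2023.

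## A Organization of Appendix and useful results

Appendices B, C and D prove the results of Sections 4, 5 and 6. They use four standard facts.

- **Morse theory** (Milnor, 1963). For regular values $a<b$ of a Morse function, $\{f\le b\}$ is obtained from $\{f\le a\}$, up to homotopy, by attaching one $j$-cell for each critical point of index $j$ with value in $(a,b)$.

- **Transversality** (Hirsch, 1976). The 2-jet of a generic function is transverse to any given finite family of submanifolds of the jet bundle. Also, if a closed subset of a connected manifold lies in finitely many submanifolds of codimension at least two, its complement is connected and dense.

- **Chow–Rashevskii theorem** (Montgomery, 2002). Suppose the sections of a distribution and their brackets span every tangent space of a connected manifold. Then any two points are joined by a finite concatenation of integral curves of local sections.

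- **Center-stable manifold theorem** (Shub, 1987). If the Jacobian of a smooth field at an equilibrium has an eigenvalue with positive real part, the initial points converging to that equilibrium form a null set.

## B Proofs of Section 4

*Proof of Proposition 1.* Suppose that $f_{k-1}$ has a critical point at the origin, and that its Hessian there is the Schur complement of the leading $(k-1)\times(k-1)$ block of $H$. This holds for $k=1$. Its second derivative in $t_k$ is then $D_k/D_{k-1}\neq0$. The implicit function theorem gives $\sigma_k$ solving $\partial f_{k-1}/\partial t_k=0$, and the sign of the pivot makes $\sigma_k$ a strict local extremum of the required type. By the chain rule, $f_k$ has a critical point at the origin whose Hessian is the next Schur complement. $\square$

*Proof of Proposition 2.* Suppose Definition 1 holds. There are $n$ positive and $m$ negative pivots, so $H$ is nonsingular with index $m$. The first pivot shows that $A$ has a positive eigenvalue or $C$ has a negative one. This gives (2) if $B\ne0$. If $B=0$, the pivots are those of $A$ and of $C$ separately, which gives (1).

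For the converse, we argue by induction on $n+m$, for a symmetric form $H$ on $X\oplus Y$ with $\dim X=n$ and $\dim Y=m$. In case (1), list a basis of $Y$ and then a basis of $X$. This works because $C\prec0$ and $A-BC^{-1}B^\top\succ0$.

Consider case (2). Replacing $H$ by $-H$ and exchanging the factors if necessary, we may assume that
$$\Omega=\{v\in X: A(v,v)>0\}$$
is nonempty. For $v\in\Omega$, the Schur complement
$$H_v(\zeta,\zeta)=H(\zeta,\zeta)-\frac{H(v,\zeta)^2}{A(v,v)}$$
is a nonsingular form on $(X/\mathbb Rv)\oplus Y$ with index $m$. If $H_v$ has a basis with the required pivots, then $v$ followed by a lift of that basis works for $H$.

If $n=1$, then $H_v$ is negative definite on $Y$ and we are done. Let $n\ge2$. It suffices to find $v\in\Omega$ for which $H_v$ again satisfies (2). Identify $X/\mathbb Rv$ with $v^\perp=\{w:A(v,w)=0\}$. The blocks of $H_v$ are
$$A_v=A|_{v^\perp},\qquad B_v=B|_{v^\perp\times Y},\qquad C_v=C-\frac{(B^\top v)(B^\top v)^\top}{A(v,v)}.$$

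*Step 1: the vectors $v\in\Omega$ with $B_v=0$ lie in a proper subspace.* The condition $B_v=0$ says that the range of $B$ lies in the line spanned by $Av$. Suppose this occurs. Since $B\ne0$, its range is then a line $\mathbb R\beta\subset X^*$, and every such $v$ lies in $A^{-1}(\mathbb R\beta)$. If this subspace were all of $X$, any nonzero $w\in\ker\beta$ would satisfy $Aw=0$ and $B^\top w=0$. Such a $w$ exists because $n\ge2$, which contradicts the nonsingularity of $H$.

*Step 2: on a nonempty open subset of $\Omega$, either $A_v$ has a positive eigenvalue or $C_v$ has a negative one.* If $A$ has at least two positive eigenvalues, the first alternative holds for every $v\in\Omega$.

Suppose $A$ has exactly one. We claim that some $v_0$ satisfies $A(v_0,v_0)=0$ and $B^\top v_0\ne0$. If $A$ is indefinite, its null vectors span $X$, so the claim follows from $B\neq0$. Otherwise $A$ has rank one. Any nonzero $v_0\in\ker A$ then works, because $H$ is nonsingular.

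Choose $v_+\in\Omega$, with its sign such that $A(v_0,v_+)\ge0$. Then $v=v_0+tv_+$ lies in $\Omega$ for $t>0$. As $t\downarrow0$, we have $A(v,v)\downarrow0$ and $B^\top v\to B^\top v_0\ne0$. Hence $C_v$ has a negative eigenvalue for small $t$, and this is an open condition on $v$.

A nonempty open set is not contained in a proper subspace. Steps 1 and 2 therefore give the required $v$. $\square$

*Proof of Theorem 1.* Let $H$ be nonsingular with index $m$, and suppose $A\preceq0$ and $C\succeq0$. A subspace on which $H$ is nonpositive has dimension at most $m$, so $n\le m$. A subspace on which $H$ is nonnegative has dimension at most $n$, so $m\le n$. This contradicts $n\neq m$. Thus every critical point of index $m$ satisfies case (2) of Proposition 2, which proves the first claim.

By Morse theory, there are at least $\dim H_m(\mathcal M;\mathbb Z_2)$ such points. This dimension is positive, because $\{x\}\times\mathcal M_y$ projects onto the fundamental class of $\mathcal M_y$.

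Let $a=\max_y\min_xf$ be attained at $\bar y$, and let $b=\min_x\max_yf$ be attained at $\bar x$. Suppose no critical point of index $m$ has its value in $[a,b]$. For small $\epsilon>0$, no $m$-cell is attached between the levels $a-\epsilon$ and $b+\epsilon$. Hence
$$H_m(\{f\le a-\epsilon\};\mathbb Z_2)\longrightarrow H_m(\{f\le b+\epsilon\};\mathbb Z_2)$$
is onto. The cycle $\{\bar x\}\times\mathcal M_y$ lies in $\{f\le b\}$, so it is homologous to a cycle in $\{f\le a-\epsilon\}$. That set is disjoint from $\mathcal M_x\times\{\bar y\}$. Projecting to $\mathcal M_y$, we represent the fundamental class by a cycle that misses $\bar y$, which is impossible. $\square$

*Proof of Proposition 3.* Fix $H_0\in\mathcal O$ and a Morse function $g$ on $\mathcal M$. Choose disjoint product charts centered at its critical points of index $m$. Let $H_1$ be the Hessian of $g$ at the center of one of them. By Sylvester's law of inertia, $H_0=\Lambda^\top H_1\Lambda$ for an invertible $\Lambda$. Composing with a reflection that preserves $H_1$, we may assume $\det\Lambda>0$.

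Then $\Lambda$ is the time-one map of a time-dependent linear field. Cutting this field off inside the chart gives a diffeomorphism that fixes the center and has derivative $\Lambda$ there. Composing $g$ with these diffeomorphisms gives a Morse function with Hessian $H_0$ at every critical point of index $m$.

A small $C^2$ perturbation of a Morse function creates no new critical points, and changes the existing ones and their Hessians only slightly. $\square$

## C Proofs of Section 5

*Proof of Theorem 2.* Clearly (1) implies (2). Assume (2). From (2) of Section 3,
$$\lambda I-J=\begin{pmatrix}P&0\\0&-Q\end{pmatrix}H_\lambda,\qquad H_\lambda=H+\lambda\begin{pmatrix}P^{-1}&0\\0&-Q^{-1}\end{pmatrix}.\tag{3}$$
The symmetric matrix $H_\lambda$ is therefore nonsingular for all $\lambda\ge0$. It has index $m$ for large $\lambda$, so $H$ has index $m$. Also
$$\operatorname{tr}J=-\operatorname{tr}(PA)+\operatorname{tr}(QC)\tag{4}$$
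is negative, so $A$ has a positive eigenvalue or $C$ has a negative one. If $B=0$, the blocks $-PA$ and $QC$ are both stable, which forces $A\succ0$ and $C\prec0$. Proposition 2 now gives statement (3).

Assume statement (3). We use the argument of Fisher & Fuller (1958). Work in the basis of Definition 1. Let $S$ be diagonal, with entry $1$ for each $x$-direction and $-1$ for each $y$-direction. All leading principal minors of $SH$ are positive.

We claim that for any real matrix $E$ with this property, there is a positive diagonal $D$ such that all eigenvalues of $DE$ have positive real parts. This is clear in size one. In general, let $D'$ work for the leading block of size one less, and take $D=\operatorname{diag}(D',\epsilon)$. At $\epsilon=0$, the matrix $DE$ has one simple zero eigenvalue, and the others have positive real parts. For small $\epsilon>0$, the eigenvalue near zero is real. It is positive because $\det(DE)>0$. This proves the claim.

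Apply the claim to $E=SH$. The entries of $D$ define $P$ and $Q$ at $z$, and $J=-DSH$ is stable. Extending the two inner products to metrics on the factors proves statement (1).

For any split metric, $J$ is similar to a matrix with symmetric part
$$\operatorname{diag}\big(-P^{1/2}AP^{1/2},\ Q^{1/2}CQ^{1/2}\big).$$
This is negative definite at a strict local Nash saddle point, which gives stability. Finally, if $A(v,v)<0$, adding a large multiple of $vv^\top$ to $P$ makes (4) positive. A positive direction of $C$ is treated in the same way. $\square$

*Proof of Proposition 4.* When $n=m$, every symmetric matrix with $A\prec0$ and $C\succ0$ is nonsingular with index $m$. Apply Proposition 3 to this open set. By Proposition 2, the resulting payoffs have no strict sequential minimax point.

Fix a split metric. At a critical point of index $m$, the trace (4) is positive. At any other critical point, $H_\lambda$ in (3) is singular for some $\lambda>0$, so $J$ has a positive eigenvalue. The limit of a convergent trajectory is one of these finitely many equilibria. The center-stable manifold theorem completes the proof. $\square$

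## D Proofs of Section 6

*Proof of Proposition 5.* We work in the bundle of 2-jets. The jets that violate (a) satisfy $df=0$ and $\det H\det A\det C=0$. They form a finite union of submanifolds of codimension greater than $N$. The jets with $B=0$ have codimension $nm>n+m$. A generic 2-jet avoids both sets.

The nonregular jets form three submanifolds. The first is $\{d_xf=0\}$, of codimension $n$, and the second is $\{d_yf=0\}$, of codimension $m$. In the third, both differentials are nonzero and $B$ vanishes on the product of their kernels. Its codimension is $(n-1)(m-1)$. All three codimensions are at least two, so transversality gives (c). $\square$

### D.1 Construction of the metric

Assume the hypotheses of Theorem 3. By Assumption 1(a), at each critical point outside $Z$, either $A$ has a negative eigenvalue or $C$ has a positive one. Theorem 2 and a partition of unity therefore give a split metric whose field $V^0$ is strictly stable at each point of $Z$ and has positive divergence at every other critical point.

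Choose a quadratic Lyapunov function in a chart around each point of $Z$. For small $r>0$, these extend to a smooth function $L:\mathcal M\to[0,\infty)$ with the following properties. The set $\overline T=\{L\le r\}$ is a disjoint union of closed ellipsoids centered at the points of $Z$, on each of which $L$ is a positive definite quadratic form. For some $\gamma>0$,
$$dL(V^0)\le-\gamma L\quad\text{on }\overline T.\tag{5}$$
We call $T=\{L<r\}$ the *trap*. By (5), $\overline T$ contains no critical point outside $Z$.

Let $\mathcal V$ be the set of fields of the form (1) with $P$ and $Q$ smooth and positive *semidefinite*, and let
$$\mathcal U=\{U\in\mathcal V:\ dL(U)\le0\text{ on }\overline T\}.$$
Both sets are closed under addition and under multiplication by nonnegative smooth functions.

We will use the following way of producing elements of $\mathcal V$. If a local field satisfies $d_xf(W_x)<0$, then $W_x=-P\,d_xf$ for
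$$P=\frac{W_x\otimes W_x}{|d_xf(W_x)|}.\tag{6}$$
The analogous formula applies when $d_yf(W_y)>0$. A component that is identically zero corresponds to a zero block. After a cutoff, such a local field agrees with an element of $\mathcal V$ near any given compact subset of its domain.

Define the open set
$$G=T\ \cup\ \big\{z:\ \text{some }U\in\mathcal U\text{ has }\operatorname{div}U\ge0\text{ on }\mathcal M\setminus T\text{ and }\operatorname{div}U(z)>0\big\}.$$
Adding finitely many fields gives the following property.

(∗) For every compact $E\subset G\setminus T$, some $U\in\mathcal U$ has $\operatorname{div}U\ge0$ on $\mathcal M\setminus T$ and $\operatorname{div}U>0$ on $E$.

**Lemma 1** (Transport)**.** *Suppose a finite trajectory segment of $W\in\mathcal V$ starts at $z$ and ends in $G$. If $W=V^0$, or if the segment avoids $\overline T$, then $z\in G$.*

*Proof of Lemma 1.* We may assume $z\notin T$. Let $s$ be the duration of the segment. Take a smooth $b_0\ge0$ supported near $z$, with $b_0(z)>0$. Let $b_t$ be the density of the image of $b_0\mu$ under the flow of $W$ at time $t$. Then $\partial_tb_t=-\operatorname{div}(b_tW)$. So $\varphi=\int_0^sb_t\,dt$ is smooth and nonnegative, and
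$$\operatorname{div}(\varphi W)=b_0-b_s.$$

If the support of $b_0$ is small enough, then $\operatorname{supp}b_s\subset G$. Also $\varphi W\in\mathcal U$, either by (5) or because $\varphi$ vanishes on $\overline T$.

Apply (∗) to $E=\operatorname{supp}b_s\setminus T$. For large $\kappa$, the field $\varphi W+\kappa U\in\mathcal U$ has divergence at least $b_0$ on $\mathcal M\setminus T$. Hence $z\in G$. $\square$

**Lemma 2** (Reachability)**.** *Every noncritical point belongs to $G$.*

*Proof of Lemma 2.* The manifold $\mathcal M\setminus\overline T$ is connected. By Assumption 1(c), its open subset $O=\mathcal R\setminus\overline T$ is connected and dense. By (5), the flow of $V^0$ carries a neighborhood of $\overline T$ into $T$. By Lemma 1, this neighborhood lies in $G$, so $G$ meets $O$.

*Step 1: $O\subset G$.* The set $F=O\setminus G$ is closed in $O$ and is not all of $O$. It suffices to show that $F$ is open.

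We first show that $F$ is forward invariant, within $O$, under every smooth local field $W$ satisfying
$$d_xf(W_x)\le0\le d_yf(W_y).\tag{7}$$
If both inequalities are strict, this follows from (6) and Lemma 1. In general, $W+\epsilon V^0$ satisfies them strictly on $O$. We let $\epsilon\downarrow0$ and use that $F$ is closed in $O$.

Consider the distribution $\mathcal D=\ker d_xf\oplus\ker d_yf$ on $O$. Its sections satisfy (7) with equality, so their flows preserve $F$ in both time directions. The distribution is tangent to the level hypersurfaces of $f$. Within each of them it has corank one and is the kernel of the one-form $\theta=d_xf$.

At a regular point, there are $v\in\ker d_xf$ and $w\in\ker d_yf$ with
$$d\theta(v,w)=-B(v,w)\neq0.$$
The bracket of sections of $\mathcal D$ extending $v$ and $w$ is thus tangent to the level hypersurface and does not lie in $\mathcal D$. By the Chow–Rashevskii theorem, every $z\in F$ has a neighborhood $\Sigma$ in its level hypersurface with $\Sigma\subset F$.

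The fields $(V^0_x,0)$ and $(0,V^0_y)$ also satisfy (7). The first strictly decreases $f$ on $O$, and the second strictly increases it. They are therefore transverse to $\Sigma$ and point to opposite sides of it. Their forward flows from $\Sigma$ together cover a neighborhood of $z$. So $F$ is open, and hence empty.

*Step 2: points outside $\overline T$ where both partial differentials are nonzero.* Let $z$ be such a point. In a product chart, the constant fields that satisfy (7) strictly at $z$ form a nonempty open cone. The endpoints of their short trajectory segments from $z$ fill an open set, which meets $O$. By (6) and Lemma 1, $z\in G$.

*Step 3: the remaining noncritical points outside $\overline T$.* Suppose $d_xf(z)\ne0$, the other case being symmetric. Short descent segments in $x$, with $y$ fixed, reach an open subset of $\mathcal M_x\times\{y\}$ on which $d_xf\ne0$. The differential $d_yf$ cannot vanish on all of this subset, because its derivative in $x$ is $B$, which is nonzero by Assumption 1(b). So some endpoint is covered by Step 2. By (6) and Lemma 1, $z\in G$. $\square$

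The compact set $\{z\notin T:\operatorname{div}V^0(z)\le0\}$ contains no critical point. By Lemma 2, we may apply (∗) to it. Let $U$ be the resulting field, and set $V=V^0+\kappa U$ with $\kappa$ large. Then, for some $\delta>0$,
$$\operatorname{div}V\ge\delta\ \text{ on }\mathcal M\setminus T,\qquad dL(V)\le-\gamma L\ \text{ on }\overline T.\tag{8}$$
The blocks of $V$ are sums of a positive definite and a positive semidefinite tensor. So $V$ is the RGDA field of a split metric, and this is the metric used below.

### D.2 Convergence

*Proof of Theorem 3.* (1) At a point of $Z$, write $L(\zeta)=\zeta^\top\Lambda\zeta$ with $\Lambda\succ0$. Linearizing (8) gives $\Lambda J+J^\top\Lambda\preceq-\gamma\Lambda$, so the point is strictly stable. At every other critical point, $\operatorname{tr}J=\operatorname{div}V>0$.

(2) By (8), $T$ is forward invariant, and $L$ decays at rate $\gamma$ inside it. Let $\Phi_t$ be the flow, and let $E_t=\{z:\Phi_t(z)\notin T\}$. Trajectories from $E_t$ stay outside $T$ throughout $[0,t]$. Liouville's formula gives
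$$1\ge\mu(\Phi_t(E_t))\ge e^{\delta t}\mu(E_t).$$
So almost every trajectory enters $T$ and converges to a point of $Z$. Moreover, $\mu(E_{t/2})\le e^{-\delta t/2}$, while $L(\Phi_t(z))\le re^{-\gamma t/2}$ for $z\notin E_{t/2}$. Since $\mathrm{dist}(\cdot,Z)=O(\sqrt L)$ on $T$, the integral bound follows.

(3) For small $\eta$, the map $\Psi_\eta(z)=\mathrm{Retr}_z(\eta V(z))$ is $C^1$-close to the identity, so it is a diffeomorphism. Its Jacobian determinant is $1+\eta\operatorname{div}V+O(\eta^2)$, which is at least $1+\delta\eta/2$ outside $T$.

On $\overline T$ we have $\|V\|^2=O(L)$. Hence, for small $\eta$,
$$L\circ\Psi_\eta=L+\eta\,dL(V)+O(\eta^2\|V\|^2)\le(1-\gamma\eta/2)L\quad\text{on }\overline T.$$
So $T$ is forward invariant, and the initial points that are outside $T$ after $k$ steps have measure at most $(1+\delta\eta/2)^{-k}$. The argument for (2) now applies, after adjusting $c$ and $K$.

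(4) The field $V'$ of a nearby payoff is $C^1$-close to $V$, so $\operatorname{div}V'\ge\delta/2$ outside $T$. Choose $r'<r$ so small that $\Lambda\,DV+DV^\top\Lambda\prec0$ on each ellipsoid of $\{L\le r'\}$. This inequality persists for $V'$, and so does $dL(V)<0$ on $\{r'\le L\le r\}$.

The flow of $V'$ thus carries $T$ into the smaller ellipsoids. It maps each of these convex sets into itself as a strict contraction in the norm defined by $\Lambda$. Each therefore contains one strictly stable equilibrium, which attracts all of it. The volume argument in (2) completes the proof. $\square$

*Proof of Corollary 1.* If $n\neq m$ and $n,m\ge2$, then $n+m\ge5$. By Proposition 5, Assumption 1 holds on a dense set of payoffs. For each of them, Theorem 1 shows that the set $Z$ of all strict sequential minimax points is nonempty. Theorem 3(4) then gives almost global convergence on a neighborhood of that payoff. The case $n=m$ is Proposition 4. $\square$

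*Proof of Theorem 4.* The fields $V_k$ are uniformly bounded in $C^1$. For small $\bar\eta$, each update is therefore a $C^1$ diffeomorphism of $\mathcal M$. Let $\Delta_k(z_0)$ be the Jacobian determinant of the map $z_0\mapsto z_k$. For every realization, $\int\Delta_k\,d\mu=1$. By Fatou's lemma and Fubini's theorem, for almost every $z_0$ we have $\liminf_k\Delta_k(z_0)<\infty$ almost surely. Fix such a $z_0$.

Expanding the determinant of each update gives
$$\log\Delta_k=\sum_{j<k}\eta_j\operatorname{div}V(z_j)+\sum_{j<k}\eta_j\operatorname{div}(V_j-V)(z_j)+O\Big(\sum_j\eta_j^2\Big).$$
The second sum is a martingale bounded in $L^2$, so it converges almost surely. By (8) and compactness, there is $r_1<r$ with $\operatorname{div}V\ge\delta/2$ on $\{L\ge r_1\}$. If the iterates eventually stayed in this set, $\Delta_k$ would tend to infinity. So almost surely $L(z_k)<r_1$ infinitely often.

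It remains to apply the usual trapping argument of stochastic approximation. Write
$$L(z_{k+1})=L(z_k)+\eta_k\,dL(V)(z_k)+\epsilon_k.$$
Here $\epsilon_k$ is a martingale increment of size $O(\eta_k)$ plus a term of size $O(\eta_k^2)$. Thus $\sum_k\epsilon_k$ converges almost surely. Choose $k_0$ such that $L(z_{k_0})<r_1$ and $\big|\sum_{j=k_0}^{k}\epsilon_j\big|<r-r_1$ for all $k\geq k_0$. By (8) and induction, for all $k\ge k_0$,
$$L(z_k)\le L(z_{k_0})-\gamma\sum_{j=k_0}^{k-1}\eta_jL(z_j)+\sum_{j=k_0}^{k-1}\epsilon_j<r.$$
Hence the iterates stay in $T$, and $\sum_j\eta_jL(z_j)<\infty$.

The sequence $L(z_k)-\sum_{j<k}\epsilon_j$ is eventually nonincreasing and is bounded below, so $L(z_k)$ converges. Its limit is zero because $\sum_j\eta_j=\infty$. Since $Z$ is finite and the steps tend to zero, the iterates converge to a single point of $Z$. $\square$
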